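\documentclass[letterpaper,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}

\title{\bf Input Blow-Up of the Backstepping Prescribed-Time Safety Filter under Constant Commands Begins at Five Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prescribed-time safety (PTSf) filter of Abel, Steeves, Krsti\'c, and Jankovi\'c uses gains that diverge at the terminal time, and its input was stated to be bounded for every continuous nominal command. We determine when this is true for a chain of $n$ integrators. The input is bounded for all positive gains, all admissible initial states, and all real-analytic commands if and only if $n\le4$. For $C^\infty$ commands the condition is $n\in\{1,3\}$, and for continuous commands it is $n=1$. For every $n\ge5$ and every sufficiently large multiple of any positive gain vector, even a constant command produces an unbounded input from some admissible initial state: the trajectory nearly grazes the barrier infinitely often, and the overrides become ever taller pulses. For odd $n\ge5$, these pulses grow at the largest order that any bounded command allows. The results hold for every gain blow-up exponent greater than one. We work out the five-integrator case explicitly.
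\end{abstract}

\section{Introduction}

\subsection{PTSf filters}

A safety filter passes an operator's command to the plant unless doing so would violate a control barrier function (CBF) inequality. For constraints of high relative degree, this inequality is built from a chain of first-order barriers \cite{KB,NS}. Abel, Steeves, Krsti\'c, and Jankovi\'c \cite{ASKJ} equipped the chain with the diverging gains of prescribed-time stabilization \cite{Song}. Their filter enforces the constraint until a chosen time $T$ and allows the state to reach the barrier at that time. It has been extended to strict-feedback systems \cite{ASKJ2} and to learned models \cite{Huang}. Related designs appear in \cite{PK,GAP}.

Since the gains diverge, much rests on the assertion in \cite[Thm.~1]{ASKJ} that the input is bounded whenever the command is continuous on $[0,T]$. The proof treats one override interval at a time, which suffices when there are finitely many. We ask whether the filter can generate infinitely many overrides of growing size by its own action, while the operator holds the command still.

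\subsection{The ``chattering'' roots of the question}

Several hazards of high gains and safety filters are known. Large constant gains cause peaking \cite{SK}. Diverging gains are fragile under measurement noise \cite{Aldana}. Time-invariant CBF filters can cause oscillation or divergence over an infinite horizon \cite{MMA,Kiss}. These results do not decide whether a single noise-free PTSf trajectory has a bounded input, and we know of no earlier answer in terms of the order of the chain.

The mechanism we find is closer to the chattering of Fuller \cite{Fuller} and Robbins \cite{Robbins}, in which optimal trajectories switch, or touch a state constraint, infinitely often in finite time. See \cite{Wang} for integrator chains, and \cite{ABG} for impulsive dynamics under unilateral constraints of high relative degree. In our setting no trajectory cost is minimized, and the impulses must be produced by a given feedback. The limiting motions are nonnegative monosplines \cite{Johnson}. Splines with geometric knots were studied in \cite{NewS}, and our count of critical points is an instance of cyclic variation diminution \cite{MSW}. To pass from a limiting motion to a true trajectory, we adapt the classical Lyapunov--Perron and Wa\.zewski arguments.

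\subsection{Boundedness and the order of the chain}

The table records whether boundedness holds for all positive gains, all admissible initial states, and all commands of a given class, for the design in \cite{ASKJ}.
\begin{center}
\begin{tabular}{l|ccccc}
command on $[0,T]$ & $n=1$ & $n=2$ & $n=3$ & $n=4$ & $n\ge5$\\ \hline
constant, or real-analytic & yes & yes & yes & yes & no\\
$C^\infty$, or Lipschitz & yes & no & yes & no & no\\
H\"older of exponent $<1$, or continuous & yes & no & no & no & no
\end{tabular}
\end{center}
Thus the boundedness assertion of \cite[Thm.~1]{ASKJ} fails for every $n\ge2$. Its safety assertion is unaffected.

The first row is the main result. For $n=3,4$, a long excursion under a steady push returns to the barrier with nonzero speed. The filter then launches a longer excursion, and the horizon eventually runs out. From $n=5$ on, an excursion can both leave and return tangentially, and such excursions can shrink indefinitely.

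\section{Problem Description and Preliminaries}

\subsection{Problem Description}

Consider $\dot x_i=x_{i+1}$ for $i<n$ and $\dot x_n=u$ on $[0,T)$, with safe set $x_1\le0$. We work with the margin $y=-x_1$, which is the negative of the output in \cite{ASKJ}. Fix a real $m>1$ and put
\[
s=T-t,\qquad \mu=(T/s)^m,\qquad K=\mu s .
\]
The design in \cite{ASKJ} has $m=2$. Note that $K$ increases to $\infty$ as $t\to T$. For gains $c_1,\dots,c_n>0$, define
\begin{equation}\label{eq:h}
h_1=y,\qquad h_{i+1}=\dot h_i+c_i\mu h_i,\qquad
\LL y:=h_{n+1}=y^{(n)}+\alpha[y],\qquad \alpha[y]=\sum_{j<n}a_j(t)y^{(j)} .
\end{equation}
Here $\alpha[y]$ is the feedback $\alpha_n$ of \cite{ASKJ}. That paper also allows $c_n=0$, which we do not treat.

The command $v=u_{\rm nom}$ is always assumed bounded and continuous on $[0,T)$. The filter is $u=\min\{v,\alpha[y]\}$. In terms of the override $\lambda=v-u$, the closed loop is
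\begin{equation}\label{eq:cl}
y^{(n)}=\lambda-v,\quad \lambda=(v-\alpha[y])_+,
\qquad\text{or equivalently}\qquad \min\{y^{(n)}+v,\ \LL y\}=0 .
\end{equation}
The right-hand side is globally Lipschitz in the state on compact subintervals of $[0,T)$, so solutions exist uniquely on $[0,T)$.

A state is \emph{admissible} if $h_1,\dots,h_n>0$. At $t=0$, this is the condition on the gains and the initial state in \cite[Thm.~1]{ASKJ}. Since $\LL y\ge0$, variation of constants shows that admissibility persists. In particular, $y$ stays positive.

\subsection{Preliminaries}

We write $\lesssim$ and $\asymp$ for inequalities up to positive constants, which may depend on the trajectory. The \emph{jet} of a function consists of its derivatives of orders $0,\dots,n-1$. Define $b_j>0$ and $B$ by
\[
\prod_{i=1}^n(X+c_i)=X^n+\sum_{j<n}b_jX^j,\qquad B[Z]=\sum_{j<n}b_jZ^{(j)} .
\]
We use four elementary facts.

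\emph{(P1) Coefficients.} Since $\dot\mu=m\mu/s$, the ratio $a_j/\mu^{n-j}$ is a polynomial in $1/K$ with nonnegative coefficients and constant term $b_j$. Hence $a_j\ge b_j\mu^{n-j}$ and $a_j^{(k)}=O(\mu^{n-j}s^{-k})$.

\emph{(P2) Slowly varying margins.} Suppose $y(t)>0$ and $|y^{(j)}(t)|\le Cy(t)\ell^{-j}$ for $j\le n$. If $\mu(t)\ell$ is large enough in terms of $C$, then $h_1,\dots,h_n$, $\alpha[y]$, and $\LL y$ are positive at $t$. Indeed, the undifferentiated term dominates each of them.

\emph{(P3) Frozen limits.} Let $t_k\to T$ and $N_k>0$. For solutions $y$, possibly depending on $k$, put
\[
Z_k(\theta)=\mu(t_k)^n\,y\big(t_k+\theta/\mu(t_k)\big)/N_k .
\]
Suppose the jets of $Z_k$ converge at one point and $v/N_k\to0$ locally uniformly in $\theta$. By (P1) and continuous dependence, $Z_k$ converges in $C^n_{\rm loc}(\mathbb R)$ to a solution of
\begin{equation}\label{eq:frozen}
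Z^{(n)}=(-B[Z])_+ .
\end{equation}
Likewise, solutions of $\LL y=0$ have limits that satisfy $Z^{(n)}+B[Z]=0$.

\emph{(P4) Rescaling a tail.} Let $y$ be an admissible solution on $[T-\sigma T,T)$. Then $\sigma^{-n}y(T-\sigma s)$ is an admissible solution on $[0,T)$ for the gains $\sigma^{1-m}c_i$. Its command is $v(T-\sigma s)$ and its input is $u(T-\sigma s)$.

\section{$N$th-Order Chain-of-Integrators Classification}

We say that the filter \emph{tolerates} a class of commands if $\sup_{[0,T)}|u|<\infty$ for all positive gains, every admissible initial state, and every command in the class.

\begin{theorem}\label{thm:main}
Let $T>0$ and $m>1$.
\begin{enumerate}
\item[(i)] Commands that are real-analytic on $[0,T]$ are tolerated if and only if $n\le4$. For $n\ge5$, the single command $v\equiv1$ is not tolerated.
\item[(ii)] The class $C^\infty[0,T]$ is tolerated if and only if $n\in\{1,3\}$. For $m\le2$, the same holds for Lipschitz commands.
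\item[(iii)] The class $C[0,T]$ is tolerated if and only if $n=1$. For $m\ge2$, the same holds for each H\"older class of exponent less than one.
\item[(iv)] For odd $n\ge3$, every admissible trajectory satisfies $u=O(s^{-(m-1)n/3})$. For odd $n\ge5$, there is an example with $v\equiv1$ and $\limsup_{t\to T}s^{(m-1)n/3}|u|>0$.
\end{enumerate}
Given any positive gain vector, each of the examples exists for every sufficiently large multiple of that vector.
\end{theorem}

\begin{remark}
The bounds concern individual trajectories and are not claimed to be uniform in the data. We do not determine the measure of the set of initial states with unbounded input. By continuous dependence, however, every neighborhood of such a state contains open sets of states with arbitrarily large input peaks.
\end{remark}

\begin{remark}
Suppose the command comes from a continuous feedback $u_{\rm nom}(t,x)$ with $u_{\rm nom}(T,0)\ne0$ and is bounded along an admissible trajectory. Then Lemmas~\ref{lem:finite} and~\ref{lem:terminal} below show that $u$ is bounded for $n\le4$.
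\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

We first prove the upper bounds. We then construct the constant-command trajectories, and after them the remaining examples. By (P4), it is enough to construct each example near $T$ for arbitrary fixed positive gains.

\subsection{Upper bounds}

In this subsection, $n\ge2$ and $y$ is an admissible solution.

\begin{lemma}\label{lem:frozen}
Let $Z$ solve \eqref{eq:frozen} on $\mathbb R$.
\begin{enumerate}
\item[(a)] If $Z^{(n-1)}>0$ somewhere, then all entries of the jet of $Z$ are positive for large $\theta$.
\item[(b)] If $Z\ge0$, $Z\not\equiv0$, and $Z$ is bounded on $(-\infty,0]$, then $B[Z]>0$ for large $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $Z^{(n)}\ge0$. The same inequality shows that each entry of the jet is eventually monotone, and so has a limit in $[-\infty,\infty]$.

In (b), suppose some limit is nonzero, and take the one of highest order. It is positive because $Z\ge0$, and all lower derivatives tend to $+\infty$. Thus $B[Z]>0$ eventually. If all limits vanish, integration from $+\infty$ gives $(-1)^{n-j}Z^{(j)}\ge0$ on $\mathbb R$. Then $n$ is even, and $Z$ is convex, bounded, and tends to zero. This forces $Z\equiv0$, which is excluded.
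\end{proof}

Call $t$ a \emph{contact time} if $\alpha[y](t)\le v(t)$. A \emph{flight} is an interval $(t_a,t_b)$, with $t_b<T$, that contains no contact time and whose endpoints are contact times. Its \emph{size} is $\mu(t_a)(t_b-t_a)$.

\begin{lemma}\label{lem:flights}
If $u$ is unbounded, then contact times accumulate at $T$ and there are flights of arbitrarily large size.
\end{lemma}

\begin{proof}
The first claim holds because $u=v$ away from contact times. Let $N=\sum_{j<n}\mu^{n-j}|y^{(j)}|$. Since $|u|\lesssim1+N$, there are $t_k\to T$ with
\[
N_k:=N(t_k)=\max_{[0,t_k]}N\to\infty .
\]
Along a subsequence, (P3) gives a nonzero limit $Z\ge0$ with $Z\le1$ on $(-\infty,0]$.

Suppose all sizes are at most $L$. Then $(t_b-t_a)/(T-t_a)\le L/K(t_a)$, so $\mu$ varies by a factor $1+o(1)$ over flights near $T$. Consequently, every closed $\theta$-interval of length $L+1$ contains a point where $B[Z]\le0$. This contradicts Lemma~\ref{lem:frozen}(b).
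\end{proof}

\begin{lemma}\label{lem:finite}
Let $n\le4$. Suppose that $v\equiv0$ near $T$, or that $v/s^p\to v_0\in\mathbb R\setminus\{0\}$ for some $p\ge0$. Then $u$ is bounded.
\end{lemma}

\begin{proof}
Suppose not. Take any sequence of flights whose sizes tend to infinity; such sequences exist by Lemma~\ref{lem:flights}. Necessarily $t_a\to T$. Put
\[
\ell=t_b-t_a,\qquad M=\ell^n|v(t_a)|+\sum_{j<n}\ell^j|y^{(j)}(t_a)|,\qquad Y_k(\theta)=y(t_a+\ell\theta)/M .
\]
On a flight, $y^{(n)}=-v$. Along a subsequence, therefore, $Y_k\to Y$ in $C^n[0,1]$, where
\[
Y\ge0,\qquad Y\not\equiv0,\qquad Y^{(n)}=-\zeta(1-r\theta)^p
\]
for some $\zeta\in[-1,1]$ and $r\in[0,1]$. If $v\equiv0$, take $\zeta=p=0$. At both endpoints $\alpha[y]=v$, that is,
\begin{equation}\label{eq:ends}
\sum_{j<n}(b_j+o(1))(\mu\ell)^{-j}Y_k^{(j)}=O\big((\mu\ell)^{-n}\big).
\end{equation}
Hence $Y(0)=Y(1)=0$. Multiply \eqref{eq:ends} at $\theta=0$ by $\mu\ell$ and discard its nonnegative $j=0$ term. This gives $Y'(0)\le0$, so $Y'(0)=0$.

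If $v\le0$ near $T$, then $y^{(n)}\ge0$ there, so $y$ is eventually monotone. Then $Y$ is monotone, which is impossible. Thus $v_0>0$ and $\zeta\ge0$. For $n=2$, concavity gives $Y\le0$, which is again impossible.

For $n=3,4$, we claim that $Y'(1)<0$. Otherwise $Y'(1)=0$. If $n=3$, integration by parts gives $\int_0^1\theta(1-\theta)Y'''=0$. So $\zeta=0$, and $Y$ is a quadratic with two double zeros. If $n=4$, it gives $\int_0^1(Y'')^2=\int_0^1YY^{(4)}\le0$. Either way $Y\equiv0$, which proves the claim.

Now apply (P3) at $t_b$ with
\[
N_k=\mu(t_b)^{n-1}|\dot y(t_b)|\gtrsim(\mu(t_b)\ell)^{n-1}v(t_a).
\]
For large $k$ we have $0<v\le2v(t_a)$ on $[t_a,T)$, so $v/N_k\to0$ there. By the claim and \eqref{eq:ends}, the limit $Z$ has jet $(b_1/b_0,-1,0,\dots,0)$ at zero. Since $Z\ge0$, it cannot remain affine on $[0,\infty)$, so $Z^{(n-1)}$ becomes positive. By Lemma~\ref{lem:frozen}(a), there is a fixed $\Theta>0$ such that, for large $k$, the jet of $y$ is positive at $t'=t_b+\Theta/\mu(t_b)$ and
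\[
y^{(n-1)}(t')\gtrsim N_k/\mu(t_b)\gtrsim(\mu(t_b)\ell)^{n-2}\,\ell\,v(t_a).
\]
In particular, $y^{(n-1)}(t')\ge5\ell v(t_a)$ eventually. Since $y^{(n)}\ge-2v(t_a)$, we have $y^{(n-1)}\ge\ell v(t_a)$ on $[t',t'+2\ell]\cap[0,T)$. The whole jet stays positive there, and
\[
\alpha[y]\ge b_{n-1}\mu\ell\,v(t_a)>v .
\]
Contact times accumulate at $T$, so $[t',t'+2\ell]$ lies in a later flight.

The sequence of flights was arbitrary. Hence there is $L$ such that every flight of size at least $L$ is followed by one at least twice as long. That flight also has size at least $L$. Iteration contradicts $T<\infty$.
\end{proof}

\begin{lemma}\label{lem:terminal}
If contact times accumulate at $T$, then $x(t)\to0$ as $t\to T$.
\end{lemma}

\begin{proof}
Since $y^{(n)}$ is bounded below, each entry of the jet is bounded below and has a limit in $(-\infty,\infty]$. Suppose $i$ is the lowest order with a nonzero limit. We obtain a contradiction by showing $\alpha[y]\to\infty$. For $i=0$ this follows from (P1).

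For $i\ge1$, near $T$ the function $y^{(i)}$ has one sign, and $|y^{(i)}(\tau)|\le2|y^{(i)}(\tau')|$ for $\tau\le\tau'$. Let $I=\int_t^T|y^{(i)}|$, so that $s\lesssim I<\infty$. At least a third of $I$ comes from the second half of $[t,T)$. Taylor's formula at $T$ then gives $y\gtrsim s^{i-1}I$ and $|y^{(j)}|\le s^{i-1-j}I$ for $j<i$. As all $a_j$ are positive,
\[
\alpha[y]\ge\mu^ns^{i-1}I\,\big(C^{-1}-C/K\big)-C\mu^{n-i}\gtrsim\mu^{n-i}K^i\to\infty. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:odd}
If $n\ge3$ is odd and $v=O(s^p)$ with $p\ge0$, then $u=O(s^pK^{n/3})$.
\end{lemma}

\begin{proof}
We may assume that contact times accumulate at $T$. Since $n$ is odd, Lemma~\ref{lem:terminal} gives
\[
0\le y(t)=\int_t^T\frac{(\tau-t)^{n-1}}{(n-1)!}\,(v-\lambda)(\tau)\,d\tau .
\]
Applying this at time $T-2s$ yields $\int_{T-s}^T\lambda\lesssim s^{p+1}$. Hence $y^{(j)}=O(s^{n+p-j})$ for $j<n$.

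Fix $t$ near $T$ with $\lambda(t)>0$, and let $\Delta=sK^{-n/3}$. Consider the centered second difference of $a_jy^{(j)}$ at $t$ with step $\sigma\le\Delta$. By (P1), it is
\[
O(s^pK^{n-j}\Delta^2/s^2)\ \text{ for } j\le n-3,\qquad
O(s^pK^2\Delta/s)\ \text{ for } j=n-2,\qquad
O(s^pK)\ \text{ for } j=n-1 .
\]
All of these are $O(s^pK^{n/3})$, as is $v$. Since $\lambda\ge v-\alpha[y]$, with equality at $t$,
\[
\lambda(t+\sigma)+\lambda(t-\sigma)\ge2\lambda(t)-Cs^pK^{n/3}.
\]
Integration over $0\le\sigma\le\Delta$ gives $\lambda(t)\lesssim s^{p+1}/\Delta+s^pK^{n/3}=2s^pK^{n/3}$.
\end{proof}

\subsection{Constant commands}

In this subsection, $n\ge5$ and $v\equiv1$. A \emph{free arc} is a polynomial whose $n$th derivative is $-1$. For $z=(z_2,\dots,z_{n-1})$, let $Q_z$ be the free arc with jet $(0,0,z)$ at zero. Put $\Pi(\theta)=\theta^{n-1}/(n-1)!$, so that an impulse of mass $J$ at zero adds $J\Pi$ to an arc. We begin with an ideal motion that receives impulses only when it touches the barrier.

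\begin{lemma}\label{lem:ideal}
There are $z^*$ with $z_2^*>0$ and positive numbers $J_*,\tau_*,q$ such that $R_*=Q_{z^*}+J_*\Pi$ satisfies
\[
R_*>0\ \text{ on }(0,\tau_*),\qquad R_*(\tau_*+q\theta)=q^nQ_{z^*}(\theta).
\]
For $n\ne6$ one can take $q<1$ and $\tau_*=1-q$. For $n=6$ one can take $q=\tau_*=1$.
\end{lemma}

\begin{proof}
For $n=6$, take
\[
720R_*=\theta^2(1-\theta)^2\big(\tfrac12+\theta(1-\theta)\big),\qquad
z^*=\big(\tfrac1{720},0,-\tfrac1{12},-\tfrac12\big),\qquad J_*=1 .
\]
For the other orders, let $\omega>0$ and $q=e^{-\omega}$. For $k\ge2$, define
\[
f_k(w)=ke^{-w}(1-e^{-w})_+^{k-1},\qquad G_k(w)=\sum_{j\in\mathbb Z}f_k(w+j\omega).
\]
These functions satisfy $G_k'+kG_k=kG_{k-1}$ for $k\ge3$.

\emph{Critical points.} Summing geometric series shows that $G_2'$ is positive on $(w_2^-,w_2^+)$ and negative on $(w_2^+,w_2^-+\omega)$, where $w_2^-=0$ and $w_2^+=\log\frac2{1+q}$. Suppose $G_{k-1}'$ has this sign pattern, with endpoints $w_{k-1}^\pm$. Since
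\[
(e^{kw}G_k')'=ke^{kw}G_{k-1}',
\]
the function $G_k'$ has at most one zero on each of the two closed arcs of $\mathbb R/\omega\mathbb Z$. It is continuous and has mean zero, so it has at least two zeros. It therefore has exactly one zero in the interior of each arc, and both zeros are simple. Thus $G_k$ has just two critical points per period, a nondegenerate minimum $w_k^-$ and a nondegenerate maximum $w_k^+$. They depend continuously on $\omega$ and satisfy
\begin{equation}\label{eq:interlace}
w_{k-1}^-<w_k^-<w_{k-1}^+<w_k^+<w_{k-1}^-+\omega .
\end{equation}

\emph{Large periods.} As $\omega\to\infty$, $G_k\to f_k$ locally uniformly, and $f_k$ has its unique maximum at $\log k$. Induction using \eqref{eq:interlace} gives $w_k^+\to\log k$. Hence $w_k^\pm/\omega\to0$.

\emph{Small periods.} The Laplace transform of $f_k$ is $k!/\prod_{j=1}^k(X+j)$. For $k\ge3$, dominated convergence in the Fourier series gives, uniformly as $\omega\to0$,
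\[
\omega^{2-k}G_k'(\omega w)\to k!\sum_{l\ne0}\frac{e^{2\pi \mathrm{i}lw}}{(2\pi \mathrm{i}l)^{k-1}} .
\]
The limit is $-k$ times the periodic Bernoulli function of degree $k-1$. For even $k$ its zero set is exactly $\frac12\mathbb Z$, and for odd $k$ it has no zero in $\frac12\mathbb Z$ \cite[Ch.~24]{DLMF}.

Pass to a sequence $\omega\to0$ along which $w_k^\pm/\omega\to\bar w_k^\pm$ for all $k\le n$. Then $\bar w_2^-=0$ and $\bar w_2^+=\frac12$. Both sequences are nondecreasing in $k$ and lie in $\frac12\mathbb Z$ exactly when $k$ is even. They are therefore strictly increasing. It follows that $\bar w_k^+>1$ for $k\ge5$ and $\bar w_k^->1$ for $k\ge7$.

\emph{Choice of period.} By the intermediate value theorem, we can choose $\omega$ with $w_n^+=\omega$ if $n\ge5$ is odd, and with $w_n^-=\omega$ if $n\ge8$ is even. For $s>0$, set
\[
y_*(s)=\frac{(-1)^ns^n}{n!}\Big(\frac{G_n(\log s)}{G_n(0)}-1\Big)
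=\frac{(-1)^n}{n!}\Big(\frac n{G_n(0)}\sum_{j\in\mathbb Z}q^j(s-q^j)_+^{n-1}-s^n\Big).
\]
This function is nonnegative and satisfies $y_*(qs)=q^ny_*(s)$. It vanishes only at the points $q^j$, where its second derivative is positive. In the variable $\theta=1-s$, it consists of free arcs, and its $(n-1)$th derivative jumps by $J_*=1/G_n(0)$ at zero. The two arcs adjacent to zero are the required $Q_{z^*}$ and $R_*$.
\end{proof}

For $R=Q_z+J\Pi$, consider the equations $R(\tau)=R'(\tau)=0$. Their Jacobian with respect to $(J,\tau)$ at $(z^*,J_*,\tau_*)$ has determinant
\begin{equation}\label{eq:jac}
\Pi(\tau_*)R_*''(\tau_*)>0 .
\end{equation}
So they determine $J$ and $\tau$ smoothly for $z$ near $z^*$. Define $\Phi(z)=(R^{(i)}(\tau))_{2\le i<n}$. At order six the ideal motion does not shrink, and we need more information about this map.

\begin{lemma}\label{lem:six}
For $n=6$, $\Phi$ preserves $E(z)=\frac12z_3^2-z_2z_4$. Its restriction to the hypersurface $E=E(z^*)$ has eigenvalues $0$ and $-29\pm\sqrt{840}$ at $z^*$.
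\end{lemma}

\begin{proof}
The expression
\begin{equation}\label{eq:energy}
\mathcal H=R'R^{(5)}-R''R^{(4)}+\tfrac12(R''')^2+R
\end{equation}
has derivative $R'(R^{(6)}+1)$. It is thus constant on free arcs, and it equals $E$ at a double zero.

The free arcs with double zeros at $0$ and $\tau$ are
\[
720R=\theta^2(\tau-\theta)^2\big[\theta(\tau-\theta)+\tau^{-3}(A_0(\tau-\theta)+A_1\theta)\big].
\]
Vary $(A_0,A_1,\tau)$ from $(\frac12,\frac12,1)$ by $(a,b,l)$. To first order, the Taylor coefficients of $720R$ of degrees $2,3,4$ vary by
\[
(a,\ 4l+b-3a,\ -7l+3a-2b)\ \text{ at }0,\qquad (b,\ -4l+3b-a,\ -7l+3b-2a)\ \text{ at }\tau .
\]
The matrix taking the first vector to the second is
\[
-\begin{pmatrix}9&7&4\\40&29&16\\50&35&19\end{pmatrix},
\]
with characteristic polynomial $(X-1)(X^2+58X+1)$. Since $\Phi$ does not depend on $z_5$, its remaining eigenvalue is $0$. Finally, $dE(z^*)\ne0$ is a left eigenvector for the eigenvalue $1$, so restriction to the hypersurface removes that eigenvalue.
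\end{proof}

\begin{lemma}\label{lem:constant}
For $n\ge5$ and $v\equiv1$, there are an admissible solution near $T$ and times $t_k\to T$ such that $\lambda(t_k)\asymp K(t_k)^{n/3}$ if $n\ne6$, and $\lambda(t_k)\asymp K(t_k)$ if $n=6$.
\end{lemma}

\begin{proof}
We describe one override and the flight after it. We then join infinitely many such cycles by a fixed-point argument.

\emph{Step 1: Frames.} A frame $(t_*,\ell)$ is the change of variables $t=t_*+\ell\theta$, $y=\ell^nY$. Its parameters are
\[
\eps=1/(\mu(t_*)\ell),\qquad r=\ell/(T-t_*).
\]
They determine the frame, since $\eps r=1/K(t_*)$. In a frame, \eqref{eq:cl} becomes
\begin{equation}\label{eq:scaled}
Y^{(n)}=-1+\lambda,\qquad\lambda=\eps^{-n}g_0\,(-\phi_Y)_+,\qquad
\phi_Y:=\frac{\alpha[y]-1}{\ell^na_0}=Y+\sum_{j=1}^{n-1}\eps^jg_jY^{(j)}-\frac{\eps^n}{g_0}.
\end{equation}
By (P1), the $g_j$ are positive smooth functions of $(\theta,\eps,r)$ for $r\theta<1$, up to and including $\eps=0$ and $r=0$. When $\eps=r\theta=0$, we have $g_0=b_0$ and $g_1=\beta:=b_1/b_0$. For free arcs $R$ with bounded coefficients,
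\begin{equation}\label{eq:offset}
\phi_R(\tau)=O(\eps^2),\ \ \phi_R'(\tau)=0\quad\Longrightarrow\quad
R(\tau)=O(\eps^2),\ \ R'(\tau)=-\eps g_1(\tau)R''(\tau)+O(\eps^2).
\end{equation}

For $n\ne6$, we use $r=1$. For $n=6$, we restrict $z$ to $E(z)=E(z^*)$ and use $r=\rho\eps$ with $\rho\in[\rho_-,\rho_+]$, where
\begin{equation}\label{eq:rho}
2\beta/m<\rho_-<4\beta/(m+1)<\rho_+ .
\end{equation}
Such numbers exist because $m>1$. All estimates below are for $\eps\to0$ and $z\to z^*$, uniformly in the other parameters.

\emph{Step 2: One override.} Put $\delta=\eps^{n/3}$. For $J\in[J_*/2,2J_*]$, define $d(J)>0$ by
\[
b_0\int_{\mathbb R}\big(d(J)-z_2^*\sigma^2/2\big)_+d\sigma=J .
\]
Let $Q$ be the free arc with $Q^{(i)}(0)=z_i$ for $2\le i<n$ and
\begin{equation}\label{eq:depth}
\phi_Q(0)=-d(J)\delta^2,\qquad\phi_Q'(0)=0 .
\end{equation}
These are linear equations for $Q(0),Q'(0)$ whose matrix is the identity plus $O(\eps)$. By \eqref{eq:offset}, $Q=Q_z+O(\eps)$. Fix $\theta_0\in(0,\tau_*/3)$ so small that $\phi_Q''\ge z_2^*/2$ on $[-\theta_0,\theta_0]$ for all small $\eps$ and $|z-z^*|$.

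Solve \eqref{eq:scaled} on this interval, starting from the jet of $Q$ at $-\theta_0$. Since $\lambda\ge0$, the jet of $Y-Q$ is nonnegative, so $\phi_Y\ge\phi_Q$. Consequently $\lambda$ is supported in $|\theta|\le C\delta$ and is at most $C/\delta$. On that range,
\[
0\le\phi_Y-\phi_Q\lesssim\sum_{j<n}\eps^j\delta^{n-1-j}\lesssim\eps^{n-1}=o(\delta^2).
\]
It follows that, uniformly in $\sigma$,
\begin{equation}\label{eq:pulse}
\delta\lambda(\delta\sigma)=b_0\big(d(J)-z_2^*\sigma^2/2\big)_++o(1).
\end{equation}
The actual mass of the override is therefore $\hat J=J+o(1)$. After the override, $Y$ equals a free arc
\[
Q^+=Q+\hat J\Pi+O(\delta).
\]
Both $\hat J$ and $Q^+$ depend continuously on the parameters for $\eps>0$.

\emph{Step 3: One flight.} Given $\eta\in[0,1]$, choose $(J^\sharp,\tau)$ near $(J_*,\tau_*)$ so that
\begin{equation}\label{eq:aim}
R=Q^++(J^\sharp-\hat J)\Pi\quad\text{satisfies}\quad\phi_R(\tau)=-\eta\eps^2,\qquad\phi_R'(\tau)=0 .
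\end{equation}
This is possible by \eqref{eq:jac} and the implicit function theorem. The parameters in that theorem are $\eps$, $r$, $\eta\eps^2$, and the coefficients of $Q^+-\hat J\Pi=Q_z+O(\eps)$. It also gives
\[
\hat z:=(R^{(i)}(\tau))_{2\le i<n}=\Phi(z)+O(\eps).
\]
Set $\kappa=1-\tau$ for $n\ne6$, and $\kappa=(E(\hat z)/E(z^*))^{1/6}$ for $n=6$. The next frame is $(t_*+\ell\tau,\kappa\ell)$, with data
\begin{equation}\label{eq:next}
\tilde z_i=\kappa^{i-n}\hat z_i,\qquad\tilde\eps=\eps(1-r\tau)^m/\kappa,\qquad\tilde r=\kappa r/(1-r\tau).
\end{equation}
This preserves $r=1$ for $n\ne6$, and $E=E(z^*)$ for $n=6$. In both cases $\tilde z=\Psi(z)+O(\eps)$ for a smooth map $\Psi$ that fixes $z^*$. For $n=6$, $\Psi$ is the restriction in Lemma~\ref{lem:six}.

\emph{Step 4: Evolution of the scale.} For $n\ne6$, we have $\tilde\eps/\eps\to q^{m-1}<1$.

For $n=6$, we have $\delta=\eps^2$. By \eqref{eq:offset}, at both $0$ and $\tau$,
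\[
R=O(\eps^2),\qquad R'=-\beta z_2^*\eps+o(\eps).
\]
Also $R^{(i)}(0)=z_i+O(\eps^2)$ for $i=2,3,4$, and $R^{(5)}(0)-R^{(5)}(\tau)=\tau\to1$. Conservation of \eqref{eq:energy} gives
\[
E(\hat z)-E(z)=-\beta z_2^*\eps+o(\eps).
\]
Since $E(z^*)=z_2^*/12$, we obtain $\kappa=1-2\beta\eps+o(\eps)$. With $\tilde\rho=\tilde r/\tilde\eps$, equation \eqref{eq:next} yields
\[
\tilde\eps/\eps=1+\eps\big(2\beta-m\rho+o(1)\big),\qquad
\tilde\rho/\rho=1+\eps\big((m+1)\rho-4\beta+o(1)\big).
\]
By \eqref{eq:rho}, for small $\eps$,
\begin{equation}\label{eq:exit}
\tilde\rho<\rho_-\ \text{ when }\rho=\rho_-,\qquad\tilde\rho>\rho_+\ \text{ when }\rho=\rho_+ .
\end{equation}
For every $n\ge5$, there are thus constants $\kappa_0\in(0,1)$ and $C$ with
\begin{equation}\label{eq:eps}
\kappa_0\eps\le\tilde\eps\le\eps-\eps^2/C,\qquad\tilde\eps/\eps\to q^{m-1}.
\end{equation}

\emph{Step 5: Matching all cycles.} Choose $\gamma\in(0,1)$ so that $\Lambda=q^{-\gamma(m-1)}D\Psi(z^*)$ has no eigenvalue on the unit circle. For $n\ne6$ this excludes only finitely many $\gamma$. For $n=6$ any $\gamma$ works, by Lemma~\ref{lem:six}. Write $z=z^*+\eps^\gamma\xi$ and $\tilde z=z^*+\tilde\eps^\gamma\tilde\xi$, using a chart of the hypersurface when $n=6$. For bounded $\xi$,
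\[
\tilde\xi=\Lambda\xi+o(1).
\]
Split $\xi=(\xi^{\rm s},\xi^{\rm u})$ into stable and unstable parts. Choose norms with $\|\Lambda_{\rm s}\|<1$ and $\|\Lambda_{\rm u}^{-1}\|<1$.

Fix a small $\eps_0>0$. Let $\mathcal X$ consist of all sequences $(\xi_k,\eps_k,J_k,\eta_k,\rho_k)_{k\ge0}$ with
\[
|\xi_k^{\rm s}|,|\xi_k^{\rm u}|\le1,\quad\eps_k\in[\kappa_0^k\eps_0,\eps_0],\quad J_k\in[J_*/2,2J_*],\quad\eta_k\in[0,1],\quad\rho_k\in[\rho_-,\rho_+].
\]
The variable $\rho_k$ is omitted unless $n=6$. The set $\mathcal X$ is convex and is compact in the product topology. Apply Steps 2 and 3 to each term, and form a new sequence by
\begin{align*}
\xi_0^{\rm s}&\leftarrow0,\qquad\xi_{k+1}^{\rm s}\leftarrow\tilde\xi_k^{\rm s},&
\xi_k^{\rm u}&\leftarrow\xi_k^{\rm u}+\Lambda_{\rm u}^{-1}(\xi_{k+1}^{\rm u}-\tilde\xi_k^{\rm u}),\\
\eps_{k+1}&\leftarrow\tilde\eps_k,&
J_k&\leftarrow J_k+J_k^\sharp-\hat J_k,\\
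\eta_k&\leftarrow\kappa_k^n\,d(J_{k+1})\,\tilde\eps_k^{\,2n/3}/\eps_k^2,&
\rho_k&\leftarrow\operatorname{sat}(\rho_k+\rho_{k+1}-\tilde\rho_k).
\end{align*}
Here $\operatorname{sat}$ is the projection onto $[\rho_-,\rho_+]$, and $\kappa_k$ is the factor $\kappa$ of cycle $k$.

This map is continuous. It sends $\mathcal X$ into itself when $\eps_0$ is small. Indeed, the new values of $\xi_{k+1}^{\rm s}$, $\xi_k^{\rm u}$, $J_k$, and $\eta_k$ are, respectively,
\[
\Lambda_{\rm s}\xi_k^{\rm s}+o(1),\qquad\Lambda_{\rm u}^{-1}\xi_{k+1}^{\rm u}+o(1),\qquad J_*+o(1),\qquad O(\eps_k^{2n/3-2}),
\]
and \eqref{eq:eps} controls $\eps_{k+1}$. By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

At a fixed point, \eqref{eq:exit} prevents $\rho_k$ from being an endpoint of its interval. Hence $\rho_{k+1}=\tilde\rho_k$. We also have $\eps_{k+1}=\tilde\eps_k$, $z_{k+1}=\tilde z_k$, and $J_k^\sharp=\hat J_k$, where $k$ indexes the cycle.

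\emph{Step 6: The trajectory.} The last equality says that $R_k=Q_k^+$ is the actual outgoing arc. By the formula for $\eta_k$, the conditions \eqref{eq:aim} become exactly \eqref{eq:depth} in frame $k+1$. Thus $R_k$, expressed in that frame, is the next incoming arc $Q_{k+1}$. On $[\theta_0,\tau_k-\kappa_k\theta_0]$, we have $\phi_{R_k}=R_*+o(1)>0$, so the filter is inactive. The pieces therefore form an exact solution of \eqref{eq:cl}.

By \eqref{eq:eps}, $\eps_k\to0$. The frame centers $t_k$ satisfy $1/K(t_k)=\eps_kr_k$, so $t_k\to T$. At the middle of a sufficiently late arc, the state is admissible by (P2), and it remains so afterwards. Finally, \eqref{eq:pulse} gives $\lambda(t_k)\asymp\eps_k^{-n/3}$. We have $K(t_k)=\eps_k^{-1}$ for $n\ne6$ and $K(t_k)\asymp\eps_k^{-2}$ for $n=6$, which gives the stated rates.
\end{proof}

\subsection{Commands that vanish at the terminal time}

The remaining examples join zero-command solutions by small commands. For $v=0$, positive multiples of solutions are again solutions.

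\begin{lemma}\label{lem:three}
For $n=3$, there is an admissible solution near $T$ with unbounded input whose command is smooth for $t<T$ and satisfies $v=O(s^{m-1}|\log s|)$ and $\dot v=O(s^{m-2}|\log s|)$.
\end{lemma}

\begin{proof}
For large $k$, let $s_k=2^{-k}$, $t_k=T-s_k$, and $\mu_k=\mu(t_k)$. Let $y_k$ be the zero-command solution that starts at $t_{k-1}$ with the jet of $(t-t_k)^2$. By (P2), it equals this quadratic until $t_k-\Theta/\mu_k$, for a large fixed $\Theta$.

By (P3), $\mu_k^2y_k(t_k+\theta/\mu_k)$ converges to a solution $Z$ of \eqref{eq:frozen} that equals $\theta^2$ for $\theta\le-\Theta$. The polynomial $B[\theta^2]$ takes negative values, because
\[
b_1^2-2b_0b_2=b_0^2\sum_ic_i^{-2}>0 .
\]
So $Z'''\not\equiv0$, and $y_k'''$ has a peak of order $\mu_k$. Since $Z''\ge2$, Lemma~\ref{lem:frozen}(a) shows that the jet of $y_k$ is positive by time $t_k+O(1/\mu_k)$. From then on the filter is inactive, and $y_k$ is a quadratic whose rescaled coefficients converge.

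On the middle third $I_k$ of $[t_k,t_{k+1}]$, both $y_k$ and $y_{k+1}$ are therefore comparable to $s_k^2$, with $j$th derivatives $O(s_k^{2-j})$. Put $A_k=k/\mu_k$. Between $I_{k-1}$ and $I_k$, set $y=A_ky_k$ and $v=0$. On $I_k$, set
\[
y=(1-\chi)A_ky_k+\chi A_{k+1}y_{k+1},\qquad v=-y''',
\]
where $\chi$ is a fixed smooth step from $0$ to $1$, scaled to $I_k$. Since $A_{k+1}\asymp A_k$, (P2) gives $\LL y>0$ and admissibility on $I_k$. Thus \eqref{eq:cl} holds throughout. The input peaks have order $k$, while $v=O(A_k/s_k)$ and $\dot v=O(A_k/s_k^2)$ on $I_k$.
\end{proof}

For even $n$, the filter can absorb an impact without a rebound. Say that a solution \emph{lands softly} if $v=0$ and $\LL y=0<y^{(n)}$ near $T$. Every solution of $\LL y=0$ is flat at $T$, as observed in \cite{ASKJ}. Indeed, \eqref{eq:h} gives $|h_i|\lesssim\exp(-\min_jc_j\int_0^t\mu)$, so all derivatives of $y$ decay faster than any power of $s$.

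\begin{lemma}\label{lem:absorb}
Let $n$ be even. There is $t_1<T$ such that, for every $t_*$ close to $T$, an admissible zero-command solution $y_*$ on $[t_1,T)$ has the following properties, with $\mu_*=\mu(t_*)$. It lands softly, and $\sup y_*^{(n)}\gtrsim\mu_*$. On $[t_1,t_*-1/\mu_*]$ it equals a polynomial $P_*$ of degree $n-1$, and $P_*\to s^{n-1}$ as $t_*\to T$.
\end{lemma}

\begin{proof}
We first show that a sufficiently long override never ends.

\emph{Claim.} There is $\Theta$ such that, for $t$ near $T$, every admissible solution of $\LL y=0$ on $[t-\Theta/\mu(t),t]$ has $y^{(n)}(t)>0$.

Otherwise, (P3) gives a nonzero $Z$ with $Z^{(n)}(0)\le0$ such that the functions $H_1=Z$ and $H_{i+1}=H_i'+c_iH_i$ are nonnegative on $(-\infty,0]$, with $H_{n+1}=0$. We show by downward induction that each $H_i$ is a nonnegative combination of the exponentials $e^{-c_j\theta}$. Suppose this holds for $H_{i+1}$. If the largest rate $c$ present in $H_{i+1}$ satisfied $c\ge c_i$, then the dominant term of $H_i$ at $-\infty$ would be a positive multiple of $e^{-c\theta}/(c_i-c)$ or of $\theta e^{-c_i\theta}$. Both are negative there. So all rates present are below $c_i$, and they enter $H_i$ with positive coefficients. The coefficient of $e^{-c_i\theta}$ is nonnegative, since that term dominates at $-\infty$. This completes the induction. As $n$ is even, we get $Z^{(n)}(0)>0$, a contradiction.

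Next, let $W$ be the impulse response of $1/\prod_i(X+c_i)$. It is zero for $\theta\le0$ and positive for $\theta>0$. Define
\[
Z(\theta)=\int_\theta^\infty\frac{(\sigma-\theta)^{n-1}}{(n-1)!}W(\sigma)\,d\sigma .
\]
Then $Z^{(n)}=W$ and $Z^{(n)}+B[Z]=(-\theta)_+^{n-1}/(n-1)!$, so $Z$ solves \eqref{eq:frozen}. For $\theta\le0$, it is a positive polynomial $P$ with leading term $(-\theta)^{n-1}/((n-1)!\,b_0)$. Let $y_*$ start at $t_1$ with the jet of
\[
P_*(t)=(n-1)!\,b_0\,\mu_*^{1-n}P\big(\mu_*(t-t_*)\big).
\]
Clearly $P_*\to s^{n-1}$.

The function $\mu(t)(t_*-t)$ is unimodal. Its minimum on $[t_1,t_*-\Theta_1/\mu_*]$ is therefore attained at an endpoint, and tends to $\min\{K(t_1),\Theta_1\}$. Choose $K(t_1)$ and $\Theta_1$ large. Then (P2) gives admissibility and $\alpha[P_*]>0$ on that interval. The inequality persists until $t_*-1/\mu_*$, because $B[P]>0$ on $[-\Theta_1,-1]$. Hence $y_*=P_*$ up to that time.

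By (P3), $y_*^{(n)}\asymp\mu_*$ for $1\le\mu_*(t-t_*)\le\Theta+2$, so $\LL y_*=0$ there. The claim excludes a first later zero of $y_*^{(n)}$. Thus $y_*$ lands softly.
\end{proof}

\begin{lemma}\label{lem:even}
For even $n$, there is an admissible solution near $T$ with unbounded input whose command is $C^\infty$ up to and including $T$.
\end{lemma}

\begin{proof}
We use a gliding-hump construction. Let $(y,v)$ be an admissible, softly landing solution with $v$ smooth, and let $k\ge1$. We modify it arbitrarily close to $T$ so that it still lands softly, the input exceeds $k$ in magnitude, and $v$ changes by less than $2^{-k}$ in $C^k$.

Let $\chi_\sigma$ be a fixed smooth step, scaled to equal $0$ for $s\ge\sigma$ and $1$ for $s\le\sigma/2$. Take $\sigma$ so small that $v=0$, $\LL y=0<y^{(n)}$, and $\LL(s^{n-1})>0$ for $s\le\sigma$. Let $\psi$ vanish for $s\ge\sigma/2$ and solve
\[
\LL\psi=\chi_{\sigma/2}\,\LL(s^{n-1})\ge0 .
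\]
For $A>0$, the function $\psi_0=y+A\psi-As^{n-1}$ solves $\LL\psi_0=0$ near $T$, and so is flat at $T$. Take $\sigma'<\sigma/4$, and take $y_*$ from Lemma~\ref{lem:absorb} with $y_*=P_*$ for $s\ge\sigma'/4$. Define
\[
\bar y=(1-\chi_{\sigma'})(y+A\psi)+\chi_{\sigma'}Ay_* .
\]
Let $\bar v=-\chi_\sigma\bar y^{(n)}$ for $\sigma'/2\le s\le\sigma$, and $\bar v=v$ elsewhere. This command is smooth. Choose $\sigma$, $A$, $\sigma'$, and $T-t_*$ sufficiently small, in that order. We check \eqref{eq:cl} in four ranges.
\begin{itemize}
\item For $\sigma/2\le s\le\sigma$, we have $\LL\bar y=0$ and $\bar y^{(n)}+\bar v=(1-\chi_\sigma)y^{(n)}\ge0$.
\item For $\sigma'\le s\le\sigma/2$, we have $\LL\bar y=A\LL\psi\ge0$ and $\bar y^{(n)}+\bar v=0$.
\item For $\sigma'/2\le s\le\sigma'$, we have $\bar y^{(n)}+\bar v=0$ and
\[
\bar y=As^{n-1}+(1-\chi_{\sigma'})\psi_0+A\chi_{\sigma'}(P_*-s^{n-1}),
\]
so $\LL\bar y>0$ by (P2).
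\item For $s\le\sigma'/2$, we have $(\bar y,\bar v)=(Ay_*,0)$.
\end{itemize}
The same successive choices make $\|\bar v-v\|_{C^k}<2^{-k}$. They use, in turn, the flatness of $y$, the smoothness of $\psi$ up to $T$, the flatness of $\psi_0$, and the convergence $P_*\to s^{n-1}$. The last choice also makes $A\sup y_*^{(n)}>k$.

Start from any solution in Lemma~\ref{lem:absorb}, and repeat this modification for $k=1,2,\dots$. Make each modification after the previous peak and within $2^{-k}$ of $T$. The trajectories are eventually unchanged on each compact subinterval of $[t_1,T)$, and the commands converge in $C^\infty[t_1,T]$. The limit has the required properties.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n=1$, we have $\alpha[y]=c_1\mu y>0$, so $|u|\le|v|$.

An analytic command is either identically zero or of finite order at $T$. Thus (i) follows from Lemmas~\ref{lem:finite} and~\ref{lem:constant}.

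Let $n=3$. A smooth command is either of finite order at $T$ or is $O(s^{m-1})$. For $m\le2$, a Lipschitz command either has $v(T)\ne0$ or is $O(s^{m-1})$. In each case, Lemma~\ref{lem:finite} or Lemma~\ref{lem:odd} shows that $u$ is bounded. Lemmas~\ref{lem:constant} and~\ref{lem:even} give smooth counterexamples for every $n\notin\{1,3\}$. This proves (ii).

The command in Lemma~\ref{lem:three} extends continuously to $T$. For $m\ge2$, it is H\"older of every exponent less than one. Together with (ii), this proves (iii).

Part (iv) follows from Lemma~\ref{lem:odd} with $p=0$ and from Lemma~\ref{lem:constant}. Finally, applying (P4) to every sufficiently short tail of each example gives the statement about the gains.
\end{proof}

\section{Five-Integrator Interpretation}

Take $n=5$, $v\equiv1$, and the exponent $m=2$ of \cite{ASKJ}. An ideal flight, scaled to unit length, has the form
\[
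R(\theta)=\theta^2(1-\theta)^2(a-\theta)/120,\qquad a>1 .
\]
Two tangencies account for four powers of $\theta$. The fifth factor lets the arc remain nonnegative while its highest derivative points toward the barrier. No lower order permits this.

The next flight is shorter by the factor $q$. Continuity of the second and third derivatives requires
\[
a-1=q^3a,\qquad3-2a=q^2(2a+1).
\]
Eliminating $a$ gives $(q+1)(q^4-q^3-2q^2-q+1)=0$. Therefore
\[
q+\frac1q=\frac{1+\sqrt{17}}2,\qquad q\approx0.4805 .
\]

Along the trajectory of Lemma~\ref{lem:constant}, $J_k\to J_*$ and $\eps_{k+1}/\eps_k\to q$. By \eqref{eq:pulse}, the ratio of successive input peaks tends to $q^{-5/3}\approx3.39$. The override at time-to-go $s$ has height of order $s^{-5/3}$ and duration of order $s^{8/3}$. Its contribution to $\int u^2\,dt$ has order $s^{-2/3}$, so the control energy is infinite.

Meanwhile the command never changes, the constraint holds strictly for $t<T$, and the whole state converges to zero by Lemma~\ref{lem:terminal}. The soft landing described in \cite{ASKJ} assumes a final override that lasts until $T$, and on this trajectory there is no final override.

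\end{document}
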